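# How Problematic Can a Design Made of Straight Lines Be? Tight Cholesky Bounds for Crossed Random Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Problematic Design is a sparse 2-factor design with $I$ levels per factor and $d$ observations per level. Its Cholesky factor is known to be dense in one particular ordering. We show that for fixed $d\ge3$ the best ordering gives $\Theta(I^2/\log^2I)$ possible non-zeros and $\Theta(I^3/\log^3I)$ 3-cycles. The saving arises because the observations lie along straight lines. We then consider all designs within a fixed distance $w\ge2$ of a fixed number $k\ge4$ of lines, whose slopes may depend on $I$. In the worst case, the optimally ordered factor has $\Theta\big(I^2(\log\log I/\log I)^{2/(k-1)}\big)$ possible non-zeros and $\Theta\big(I^3(\log\log I/\log I)^{3/(k-1)}\big)$ 3-cycles.

## 1 Introduction

The 2-factor crossed random effects model describes the rating of product $j$ by customer $i$ as

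$$y_{ij}=\mu+a_i+b_j+\varepsilon_{ij},\qquad (i,j)\in S\subseteq[I]\times[I].$$

With independent Gaussian effects and errors of known precision, posterior sampling reduces to the Cholesky factorization $Q=LL^T$ of the precision matrix. The thesis [T] expresses the cost of this step through the non-zeros of $L$ and the 3-cycles that they form. Both depend on the design $S$ and on the ordering of the parameters.

The main negative example of [T] is the Problematic Design, whose factor is dense in the ordering in which the design is written down. Pandolfi et al. [2024, Example 1] use a version of the same example. Whether another ordering helps is left open in [T], where all orderings tested show a fill-in ratio that appears to grow linearly in $I$.

A plot of the customer-product block of this design shows a few straight lines. The same is true of the Markovian Design of [T], whose factor is sparse. We ask how expensive a design made of straight lines can be when it is ordered optimally.

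### 1.1 Main Contributions

Theorem 4.1 settles the Problematic Design for fixed $d\ge3$. Relabelling the products saves a factor of order $\log^2I$ in storage and $\log^3I$ in 3-cycles, and no ordering does better by more than a constant factor.

Our main result is Theorem 5.1. Consider designs within distance $w\ge2$ of $k$ lines with at most $r+1$ slopes, where $w$, $r\ge1$ and $k\ge\max(r+1,4)$ are fixed. In the worst case, the optimal numbers of possible non-zeros and of 3-cycles have the exact orders

$$I^2\Big(\frac{\log\log I}{\log I}\Big)^{2/r}\qquad\text{and}\qquad I^3\Big(\frac{\log\log I}{\log I}\Big)^{3/r}.$$

The extremal designs have slopes that depend on $I$. For fixed rational slopes, the Problematic Design is already worst possible up to a constant (Theorem 3.2).

The closest earlier work concerns expanders. Klawe [1984] proved that a bounded number of one-dimensional affine maps with rational coefficients cannot produce expanders. Jimbo and Maruoka [1987] studied such graphs by Fourier analysis, and Lubotzky and Weiss [1993] identified amenability as a general obstruction. Our upper bound is a quantitative form of this known phenomenon. To our knowledge, the matching construction, and hence the exact order, is new. Straightness matters, since a bounded number of monotone maps can give an expander (Bourgain and Yehudayoff [2013]).

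The Problematic Design resembles a de Bruijn graph, whose bisection width is known to be $\Theta(n/\log n)$ (Leighton [1992]). Our lower bound for this design adapts the usual routing argument.

### 1.2 Outline of This Paper

Section 2 relates the cost of $L$ to the cost of breaking a design into small pieces. Section 3 proves the upper bounds, and Section 4 treats the Problematic Design. The extremal designs are constructed in Section 5, with one estimate deferred to Appendix A. Sections 6 and 7 contain a summary and open questions.

### 1.3 Conventions and Definitions

The *design graph* $G$ has the $2I$ vertices $a_i,b_j$ and an edge $a_ib_j$ for each $(i,j)\in S$. The graph of $Q$ is obtained by joining $\mu$ to every observed level.

Given an ordering, two vertices are adjacent in the *fill-graph* if the graph of $Q$ has a path between them whose interior vertices precede both. The later neighbours of a vertex $v$ in the fill-graph form a clique. If there are $c_v$ of them, the numbers of possible non-zeros of $L$ and of 3-cycles are

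$$n_L=\sum_v(c_v+1),\qquad \eta_3=\sum_v\binom{c_v}{2}.$$

The usual column algorithm takes $\Theta(n_L+\eta_3)$ flops. We write $n_L^*$ and $\eta_3^*$ for the respective minima over all orderings of the $2I+1$ parameters.

**Definition 1.1.** Let $k,r,w\ge1$. A design $S$ is a *$(k,r,w)$ line design* if there are at most $k$ lines in the plane such that

- every point of $S$ is within Euclidean distance $w$ of one of them, and
- those not parallel to an axis have at most $r+1$ different slopes.

Throughout, $I$ is sufficiently large and logarithms are natural. We write $e(y)=e^{2\pi\mathrm iy}$, and $\|y\|$ is the distance from $y$ to the nearest integer.

## 2 Fill-In and Small Components

The following two lemmas are standard separator arguments. We prove them in the form needed later.

**Lemma 2.1.** *Suppose that the components of $G-X$ have at most $\sigma$ vertices, and that vertices outside $X$ have degree at most $\Delta$ in $G$. Then every ordering that ends with $X$ followed by $\mu$ satisfies*

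$$n_L\le2I(\Delta\sigma+2)+(|X|+1)^2,\qquad \eta_3\le I(\Delta\sigma+1)^2+(|X|+1)^3.$$

*Proof.* Let $v$ be a vertex of $G-X$. A later neighbour of $v$ in the fill-graph is either $\mu$ or adjacent in $G$ to a vertex of the component of $v$. Hence $c_v\le\Delta\sigma+1$. The last $|X|+1$ vertices have $c_v\le|X|$. ∎

**Lemma 2.2.** *Suppose that $|X|\ge x$ whenever all components of $G-X$ have at most $\delta I$ vertices. Then the fill-graph of every ordering contains a clique of at least $\delta x/2$ vertices. For fixed $\delta$ and $x\to\infty$ this gives $n_L^*=\Omega(x^2)$ and $\eta_3^*=\Omega(x^3)$.*

*Proof.* Start with $X=\emptyset$ and scan the vertices of $G$ in the given order. At a vertex $v\notin X$, let $C$ be the component of $v$ in the subgraph of $G-X$ induced by the vertices up to $v$. If $|C|>\delta I$, add to $X$ the vertex $v$ and all neighbours of $C$ in $G$ that come after $v$. These vertices are joined by paths through $C$, so they form a clique of the fill-graph.

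After such a step, every neighbour of $C$ outside $C$ lies in $X$. The sets $C$ of different steps are therefore disjoint, and there are at most $2/\delta$ steps.

At the end, every component of $G-X$ has at most $\delta I$ vertices, since otherwise its last vertex would have been added to $X$. Thus $|X|\ge x$, and one of the cliques has at least $\delta x/2$ vertices. ∎

If $\mu$ is last, this clique consists of actual non-zeros of $L$. Indeed, after changing the signs of the $b_j$, the leading $2I\times2I$ block of $Q$ has non-positive off-diagonal entries. By induction, all terms in $Q_{ij}-\sum_{m<j}L_{im}L_{jm}$ then contribute with the same sign, so no numerical cancellation occurs in this block.

## 3 Ordering a Line Design

We give every vertex a fingerprint, in such a way that adjacent vertices have nearly equal fingerprints. Min-wise hashing (Broder [1997]) then turns the fingerprints into a partition that cuts few edges.

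For non-zero slopes $\lambda_0,\dots,\lambda_r$ and $u\in\mathbb Z^r$, write $\rho^u=\prod_{t=1}^r(\lambda_t/\lambda_0)^{u_t}$.

**Lemma 3.1.** *Let $W\ge\max(|\lambda_0|,1/|\lambda_0|)$ and $\beta_1,\dots,\beta_k\in\mathbb R$. Suppose that each $(i,j)\in S$ satisfies $|j-\lambda_ti-\beta_h|\le W$ for some $t,h$. Let $R,K\ge2$ be integers and $F=\{0,\dots,R-1\}^r$. Suppose that $\theta>0$ satisfies*

$$\|\theta\rho^u\beta_h\|\le\frac1{KR},\qquad \frac WI\le\theta|\rho^u|\le\frac1{KRW}\qquad\text{for all }u\in F,\ h\in[k].\tag{1}$$

*Then there is a set $X$ with $|X|\le6|S|/R$ such that the components of $G-X$ have at most $12R^rI/K$ vertices.*

*Proof.* Divide $\mathbb R/\mathbb Z$ into $K$ equal arcs and rotate the division uniformly at random. For each $u\in F$, give $a_i$ the point $\theta\rho^u\lambda_0i$ and give $b_j$ the point $\theta\rho^uj$. The fingerprint of a vertex is the set of pairs $(A,m)$, with $m\ge1$, such that the arc $A$ contains at least $m$ of its points, counted with multiplicity. Every fingerprint has exactly $R^r$ elements.

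Consider an edge $a_ib_j$ belonging to the slope $\lambda_t$. Let $e_t$ be the $t$-th unit vector, with $e_0=0$. Whenever $u$ and $u+e_t$ both lie in $F$, match point $u$ of $b_j$ with point $u+e_t$ of $a_i$. This matches at least a fraction $1-1/R$ of the points.

Matched points differ by $\theta\rho^u(j-\lambda_ti)$, which by (1) is within $2/(KR)$ of an integer. They thus fall into different arcs with probability at most $2/R$. In expectation, the two fingerprints share at least $(1-3/R)R^r$ elements.

Order all pairs $(A,m)$ at random, and label each vertex by the first element of its fingerprint. Two labels differ exactly when the first element of the union of the fingerprints lies outside their intersection. For an edge, this has probability at most $6/R$. Fix an outcome in which at most $6|S|/R$ edges have differently labelled ends, and let $X$ contain one end of each. Every component of $G-X$ then carries a single label.

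It remains to count the vertices with a point in a given arc. For fixed $u$, the points of the $I$ customers form an arithmetic progression, and so do those of the $I$ products. By (1), the step length $p$ lies in $[1/I,1/K]$. On the real line, such a progression meets at most $pI+2\le3pI$ copies of the arc. Each copy contains at most $1/(Kp)+1\le2/(Kp)$ terms. This gives at most $6I/K$ vertices for each $u$ and each of the two factors. ∎

**Theorem 3.2.** *Fix $k,r,w$, and put $R_*=(\log I/\log\log I)^{1/r}$. Every $(k,r,w)$ line design has a set $X$ of $O(I/R_*)$ vertices such that the components of $G-X$ have $O(I/\log^3I)$ vertices. It also has an ordering with*

$$n_L=O(I^2/R_*^2),\qquad \eta_3=O(I^3/R_*^3).$$

*If the slopes are rational with bounded numerators and denominators, the same holds with $R_*=\log I$.*

*Proof.* Let $H=\log I$ and $W=2wH$. A line that is vertical, or has slope of modulus greater than $H$, involves only $O(I/H)$ customers. A line with slope of modulus less than $1/H$ involves only $O(I/H)$ products. Put these vertices into a set $X_0$, and discard these lines with their observations.

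The remaining $O(I)$ observations satisfy the first hypothesis of Lemma 3.1, with $1/H\le|\lambda_t|\le H$. Slopes may be repeated if fewer than $r+1$ remain. A vertex outside $X_0$ has at most $2W+1$ observations on each original line, so its degree is $O(H)$.

Take $K=\lceil H\rceil^{r+3}$ and $R=\lfloor cR_*\rfloor$ for a small constant $c>0$. To find $\theta$ we use Dirichlet's theorem: for reals $y_1,\dots,y_n$ and an integer $A\ge1$, there is an integer $1\le m\le A^n$ with $\|my_l\|\le1/A$ for all $l$.

*General slopes.* With $\Lambda=H^{2rR}$ we have $1/\Lambda\le|\rho^u|\le\Lambda$ on $F$. Put $\theta_0=\Lambda W/I$. Apply Dirichlet's theorem with $A=KR$ to the $kR^r$ numbers $\theta_0\rho^u\beta_h$. Then $\theta=m\theta_0$ satisfies (1), provided that

$$\Lambda^2W^2(KR)^{kR^r+1}\le I.$$

The logarithm of the left side is $O(R^r\log\log I)$, so this holds if $c$ is small enough.

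*Rational slopes.* Let $D$ be the least common denominator of the ratios $\lambda_t/\lambda_0$. For a suitable integer constant $C$ and $\Lambda=C^R$, the numbers $D^{rR}\rho^u$ with $u\in F$ are integers of modulus at most $\Lambda$, and $1/\Lambda\le|\rho^u|\le\Lambda$. Put $\theta_0=\Lambda W/I$ again. Apply Dirichlet's theorem with $A=\Lambda KR$ to the $k$ numbers $\theta_0\beta_hD^{-rR}$. Now $\theta=m\theta_0$ satisfies (1) if

$$\Lambda^2W^2(\Lambda KR)^{k+1}\le I.$$

The logarithm of the left side is $O(R+\log\log I)$, so a small $c$ again suffices.

In both cases, let $X$ be the union of $X_0$ and the set from Lemma 3.1. It has $O(I/R)$ vertices and leaves components of size $O(I/H^3)$. Lemma 2.1 with $\Delta\sigma=O(I/H^2)$ gives the ordering. ∎

## 4 Optimal Fill-In of the Problematic Design

We recall the construction from Section 5.5 of [T]. Let $q=d-1$. A counter starts at 1 and runs cyclically through $[I]$. In turn, each customer $i<I$ receives product $i$ and the next $q$ values of the counter. If the counter reaches $i$ during this turn, it jumps over that value. Customer $I$ receives the values that were jumped over. Whether the pair $(I,I)$ is included makes no difference below.

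**Theorem 4.1.** *For fixed $d\ge3$, the Problematic Design has*

$$n_L^*=\Theta\Big(\frac{I^2}{\log^2I}\Big),\qquad \eta_3^*=\Theta\Big(\frac{I^3}{\log^3I}\Big).$$

*Both orders are attained by a single $ab\mu$ ordering, that is, one with the customers first and $\mu$ last.*

*Proof.* Number the observations produced by the counter as $t=1,\dots,q(I-1)$. Let $s_t$ be the number of jumps up to and including step $t$. Observation $t$ has customer $\lceil t/q\rceil$, and its product is congruent to $t+s_t$ modulo $I$.

A jump at step $t$ requires $t+s_{t-1}-\lceil t/q\rceil$ to be a multiple of $I$. This quantity is non-negative and non-decreasing, and it increases strictly after a jump. At a $(q+1)$-st jump it would therefore be at least $qI$. It would also be at most $(q-1)(I-1)+q<qI$. Hence $s_t\le q$.

It follows that $t\mapsto t+s_t$ is an injection into $[qI]$. If $t+s_t=hI+j$ with $0\le h<q$ and $j\in[I]$, define $\psi_h(j)=\lceil t/q\rceil$. This is defined for all but $q$ pairs $(h,j)$, and it takes each value in $[I-1]$ exactly $q$ times. Moreover,

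$$(\psi_h(j),j)\in S,\qquad \Big|\psi_h(j)-\frac{hI+j}{q}\Big|\le1.\tag{2}$$

*Upper bound.* By (2), the design is within distance 1 of the lines $j=i$, $i=I$ and $j=qi-hI$ for $0\le h<q$. Take the set $X$ from the rational case of Theorem 3.2, and replace each customer in it by the products that this customer has rated. The size grows by a factor of at most $d$. The replaced customers become isolated, and no other component grows. All degrees are bounded, so Lemma 2.1 applies to the ordering that lists the customers, the products outside $X$, the products in $X$, and $\mu$.

*Lower bound.* Let $\ell=\lceil\log_qI\rceil$, and suppose that $|X|+1\le I/(2\ell+2)$. Choose $j_0\in[I]$ and $h_1,\dots,h_\ell\in\{0,\dots,q-1\}$ independently and uniformly. Put $j_m=\psi_{h_m}(j_{m-1})$ for as long as this is defined. Each value has at most $q$ preimages $(h,j)$, so by induction $\Pr(j_m=i)\le1/I$ for every $i$.

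The walk $b_{j_0},a_{j_1},b_{j_1},\dots,a_{j_\ell},b_{j_\ell}$ thus stops early or meets $X$ with probability at most

$$\frac{\ell}{I}+\frac{(\ell+1)|X|}{I}\le\frac12.$$

Fix $h_1,\dots,h_\ell$ such that at least $I/2$ starting values give a complete walk in $G-X$. By (2), a step turns a distance $D$ between two indices into a distance of at most $D/q+2$. Any two final indices therefore differ by less than $Iq^{-\ell}+4\le5$.

There are thus at most five final indices, and some component of $G-X$ contains at least $I/10$ products. Lemma 2.2 applies with $\delta=1/11$ and $x=I/(2\ell+2)-1$. ∎

In particular, the optimal fill-in ratio of the Problematic Design is $\Theta(I/\log^2I)$.

## 5 The Most Problematic Line Designs

The general bound of Theorem 3.2 is weaker than the rational one, and it deteriorates with every additional slope. We now show that this loss is real, including the iterated logarithm.

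**Theorem 5.1.** *Fix $r\ge1$, $k\ge\max(r+1,4)$ and $w\ge2$. Over all $(k,r,w)$ line designs,*

$$\max n_L^*=\Theta\Big(I^2\Big(\frac{\log\log I}{\log I}\Big)^{2/r}\Big),\qquad \max\eta_3^*=\Theta\Big(I^3\Big(\frac{\log\log I}{\log I}\Big)^{3/r}\Big).$$

*Both orders are attained by one design with a bounded number of observations per level. For $k\ge4$ lines with unrestricted slopes, the formulas hold with $r=k-1$.*

The upper bounds are Theorem 3.2. The rest of this section proves the lower bounds. It suffices to take $k=\max(r+1,4)$ and $w=2$. All constants depend only on $r$.

The lines will be graphs of affine maps, and short compositions of these maps will produce a well-distributed family of translations. Obtaining such a family from the conjugates of a few elements is an idea familiar from semidirect products (Alon et al. [2001]).

### 5.1 The Slopes

Let $R$ be the least number of the form $2^{2v+1}$, with $v\in\mathbb N$, such that $R^{R^r}\ge I$. Then

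$$R=\Theta\big((\log I/\log\log I)^{1/r}\big).$$

Let $g_1=2+1/R$, let $g_2,\dots,g_r$ be the first $r-1$ odd primes, and let $g_t=1$ for $r<t<k$. Define

$$\alpha_t=g_t^{1/R},\qquad \Gamma=\{\alpha_1^{u_1}\cdots\alpha_r^{u_r}:0\le u_t<R\},$$

$$N=R^r,\qquad P=3g_2\cdots g_r,\qquad \nu=1000(r+3),\qquad M=R^\nu.$$

The set $\Gamma$ lies in $[1,P)$, and Appendix A shows that it has $N$ distinct elements. Call a real number $y$ *resonant* if $\|sy\|\le1/M$ for more than $0.95N$ of the $s\in\Gamma$.

**Lemma 5.2.** *If $1\le T\le I$ and $\omega$ is uniform on $[0,1]$, then $T\omega/M$ is resonant with probability at most $5T^{-4/7}$.*

The proof is in Appendix A. What matters is that $4/7>1/2$, so that two random offsets suffice.

### 5.2 The Offsets

For an integer $A\ge1$, let $D_A(y)=A^{-1}\sum_{m=0}^{A-1}e(my)$. From $|D_A(y)|=|\sin\pi Ay|/(A|\sin\pi y|)$ we obtain

$$|D_A(y)|\ge\tfrac12\ \text{ if }\|y\|\le\tfrac1{2A},\qquad |D_A(y)|\le\tfrac12\ \text{ if }\|y\|\ge\tfrac1A.\tag{3}$$

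**Lemma 5.3.** *There are a constant $T_0\ge1$ and numbers $\omega_2,\omega_3\in[0,1]$ with the following property. Let $m\in\{0,\dots,M-1\}$, $s\in\Gamma$ and $h\in\{2,3\}$ be independent and uniform, and let $z=ms\omega_h/M$. Then*

$$|\mathbb E\,e(Tz)|\le1-\tfrac1{160}\qquad\text{whenever }T_0\le|T|\le I.$$

*Proof.* Draw $\omega_2,\omega_3$ independently and uniformly. Consider the grid points $T=T_0+j/(1100P)$, $j=0,1,\dots$, that lie in $[T_0,I]$. By Lemma 5.2, both $T\omega_2/M$ and $T\omega_3/M$ are resonant with probability at most $25T^{-8/7}$. For a large constant $T_0$, these probabilities sum to less than 1. Fix $\omega_2,\omega_3$ so that this happens at no grid point.

Now $\mathbb E\,e(Tz)$ is the average of $D_M(sT\omega_h/M)$ over $s$ and $h$. At a grid point, (3) shows that at least $1/40$ of these terms have modulus at most $1/2$. The average thus has modulus at most $1-1/80$.

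Since $0\le z\le P$, moving $T$ to a neighbouring grid point changes the average by at most $2\pi/1100<1/160$. Negative $T$ follow by complex conjugation. ∎

### 5.3 The Design

Put $\omega_t=0$ for $t\notin\{2,3\}$, and define

$$\varphi_t(x)=\alpha_tx+\omega_t/R\quad(1\le t<k),\qquad \gamma=\alpha_1-1.$$

Note that $\gamma\ge(\log2)/R$ and $\gamma\to0$. A *word* is a composition of the maps $\varphi_t^{\pm1}$.

**Lemma 5.4.** *There is a constant $C\ge1$ such that, for every value of $z$, the translation $x\mapsto x+\gamma z$ is a word of length at most $CR$.*

*Proof.* The commutator $\varphi_1\varphi_h\varphi_1^{-1}\varphi_h^{-1}$ is the translation by $\tau=\gamma\omega_h/R$. Conjugating it by a word of slope $p$ gives the translation by $p\tau$. We need the translation by $\gamma z=(m/R^{\nu-1})s\tau$.

Expand $m$ in base $R$ and use $1/R=g_1-2$. This gives

$$\frac m{R^{\nu-1}}=\sum_{j=0}^{\nu-1}m_j(g_1-2)^j=\sum_{j=0}^{\nu-1}m'_jg_1^j,$$

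with digits $0\le m_j<R$ and integers $|m_j'|\le3^\nu R$. Each $g_1^js$ is the slope of a word of length at most $(\nu+r)R$. Conjugate the $m'_j$-th power of the commutator by this word, and compose the results over $j$. The total length is at most $\nu\big(4\cdot3^\nu+2(\nu+r)\big)R$. ∎

Each $\varphi_t^{\pm1}$ has slope between $P^{-1/R}$ and $P^{1/R}$, and moves the origin by at most $1/R$. Let $B=P^C(5+C)+1$. A word of length at most $CR$ then has slope at least $1/B$ and maps $[1,5]$ into $[-B+1,B-1]$.

Divide $(-B,B]$ into $I$ equal cells, and let $\iota(x)=\lceil I(x+B)/(2B)\rceil$ be the index of the cell containing $x$. Our design is

$$S=\{(i,j)\in[I]^2:|i-j|\le1\}\ \cup\ \bigcup_{t=1}^{k-1}\big\{(\iota(x),\iota(\varphi_t(x))):x,\varphi_t(x)\in(-B,B]\big\}.$$

Every observation is within distance $\sqrt2$ of the diagonal or of the rescaled graph of some $\varphi_t$. Hence $S$ is a $(k,r,2)$ line design. Its slopes lie in $[1,2]$, so each level has $O(k)$ observations.

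### 5.4 Fill-In of the Design

By Lemma 2.2, the following proposition completes the proof of Theorem 5.1.

**Proposition 5.5.** *There is a constant $\delta>0$ such that $|X|=\Omega(I/R)$ whenever all components of $G-X$ have at most $\delta I$ vertices.*

*Proof.* Put $c=1/(100T_0)$ and $\delta=c/(8B)$. Call $x\in(-B,B]$ *blocked* if $a_{\iota(x)}$ or $b_{\iota(x)}$ lies in $X$. The blocked points have measure at most $2B|X|/I$.

For unblocked $x$, let the label $\chi(x)$ be the component of $G-X$ containing the edge $a_{\iota(x)}b_{\iota(x)}$. Give each blocked cell a label of its own. Every label occupies a set of measure at most $2B\delta$.

*Step 1: short words rarely change the label.* Two unblocked points $x,x'$ have the same label if $x'=\varphi_t^{\pm1}(x)$ or if $|x-x'|\le2B/I$. Let $\varphi$ be a word of length at most $CR$, and let $0\le\zeta\le2B/I$. The route from $x$ to $\varphi(x)+\zeta$ visits at most $CR+2$ points, each an affine function of $x$ with slope at least $1/B$. The label can change only if one of these points is blocked. Therefore

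$$\operatorname{meas}\{x\in[1,5]:\chi(\varphi(x)+\zeta)\ne\chi(x)\}\le\epsilon:=\frac{2B^2(CR+2)|X|}{I}.\tag{4}$$

It suffices to show that $\epsilon\ge1/1000$.

*Step 2: all small shifts rarely change the label.* For $y\ge0$, let $\Phi(y)$ be the measure of the set of $x\in[1,5]$ with $x+y>5$ or $\chi(x+y)\ne\chi(x)$. For each label $U$, let $f_U$ be the indicator function of $\{x\in[1,5]:\chi(x)=U\}$, and put $p(\xi)=\sum_U|\hat f_U(\xi)|^2$. Plancherel's theorem gives

$$\int p(\xi)\,d\xi=4,\qquad \Phi(y)=\int p(\xi)\,(1-\cos2\pi\xi y)\,d\xi.\tag{5}$$

Let $z$ be as in Lemma 5.3, let $\zeta$ be independent and uniform on $[0,2B/I]$, and put $z'=\gamma z+\zeta$. By Lemma 5.4 and (4),

$$\Phi(z')\le\epsilon+z'\le\epsilon+\gamma P+2B/I=\epsilon+o(1).$$

For $T_0/\gamma\le|\xi|\le I$, Lemma 5.3 gives $|\mathbb E\,e(\xi z')|\le1-1/160$. The same bound holds for $|\xi|>I$, because then $|\mathbb E\,e(\xi\zeta)|\le I/(2\pi B|\xi|)\le1/2$. Averaging (5) over $y=z'$ yields

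$$\int_{|\xi|\ge T_0/\gamma}p(\xi)\,d\xi\le160\epsilon+o(1).$$

If $0\le y\le c\gamma$ and $|\xi|<T_0/\gamma$, then $1-\cos2\pi\xi y\le(2\pi/100)^2/2<0.002$. Using (5) again, we obtain

$$\Phi(y)\le0.008+320\epsilon+o(1)\qquad\text{uniformly for }0\le y\le c\gamma.\tag{6}$$

*Step 3: dilations spread the small shifts over a set of constant measure.* Choose $x\in[1,2]$, $j\in\{0,\dots,R-1\}$ and $y\in[0,c\gamma]$ independently and uniformly. The point $x'=\varphi_1^j(x)=\alpha_1^jx$ lies in $[1,5]$ and has density at most 1. By (4) and (6),

$$\Pr\big(\chi(x'+y)\ne\chi(x)\big)\le0.008+321\epsilon+o(1).$$

For fixed $x$, the points $\alpha_1^jx$ are at least $\gamma$ apart. Hence $x'+y$ is uniform on a union of $R$ disjoint intervals, of total length $Rc\gamma\ge c/2$. The label $\chi(x)$ occupies measure at most $2B\delta=c/4$, so

$$\Pr\big(\chi(x'+y)\ne\chi(x)\big)\ge\tfrac12.$$

The last two inequalities give $\epsilon\ge1/1000$ for large $I$. ∎

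## 6 Summary

A design within bounded distance of a bounded number of lines can always be ordered so that its Cholesky factor has $o(I^2)$ non-zeros. With fixed rational slopes, the guaranteed saving is a factor of order $\log^2I$, and the Problematic Design shows that this is tight. With $k\ge4$ arbitrary lines, it is exactly of order $(\log I/\log\log I)^{2/(k-1)}$. In both worst cases $\eta_3^*=\Theta((n_L^*)^{3/2})$, so the upper bound of Corollary 3.2.1 in [T] is attained even after optimal reordering.

## 7 Future Work

Theorem 5.1 does not cover three lines, because Lemma 5.3 needs two independent offsets. For three lines, Theorem 3.2 gives $n_L^*=O(I^2\log\log I/\log I)$. The Problematic Design with $d=3$ and its last row removed gives $\Omega(I^2/\log^2I)$, since our lower bound does not use that row. The exact order remains open.

Our results are asymptotic, and the constants in Section 5 are far from practical. The extremal designs also need not have exactly balanced levels. It would be interesting to know whether balanced designs, or lines with random slopes, reach the same order.

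## Appendix A: Detailed Calculation of the Resonance Probability

We use two published results.

- **Besicovitch [1940].** For distinct primes $p_1,\dots,p_m$, the positive real numbers $\prod_ip_i^{e_i/R}$ with integers $0\le e_i<R$ are linearly independent over $\mathbb Q$.
- **Montgomery and Vaughan [1974].** If the real numbers $\xi_j$ are pairwise at least $\sigma$ apart, then
$$\int_0^Y\Big|\sum_jc_je(\xi_jy)\Big|^2dy\le(Y+1/\sigma)\sum_j|c_j|^2.$$

Suppose that $\prod_{t\le r}\alpha_t^{u_t}$ is rational, with integers $|u_t|<R$. Then $\prod_tg_t^{u_t}$ is the $R$-th power of a rational number. The exponent of 2 in it is $-(2v+1)u_1$, and $R$ is a power of two, so $u_1=0$. The exponents of the odd primes then force $u_2=\dots=u_r=0$.

Thus $\Gamma$ has $N$ elements, and no two have a rational ratio. They are rational multiples of different products in Besicovitch's theorem, so they are linearly independent over $\mathbb Q$.

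**Lemma A.1.** *Let $H_0=NR^2P$, and let $n$ be a power of two with $2\le n\le N$. Then $\Gamma$ can be partitioned into blocks of size $n$ with the following property. For every block and all integers $|m_s|\le A$, indexed by the block and not all zero,*

$$\Big|\sum_sm_ss\Big|\ge(H_0A)^{-(n-1)}.$$

*Proof.* Write $n=R_1\cdots R_r$ with each $R_t$ dividing $R$. Let $\Gamma_n$ consist of the elements of $\Gamma$ in which every exponent $u_t$ is a multiple of $R/R_t$. The blocks are the sets $s_0\Gamma_n$, where $s_0$ has exponents $0\le u_t<R/R_t$. As $s_0\ge1$, it suffices to treat $\Gamma_n$.

The rational span of $\Gamma_n$ is closed under multiplication, so it is a number field of degree $n$. For $s\in\Gamma_n$, the number $(Rs)^R$ is an integer. Hence $Rs$ is an algebraic integer, and all its conjugates have modulus $Rs<RP$.

It follows that $R\sum_sm_ss$ is a non-zero algebraic integer whose conjugates have modulus at most $NARP$. Its norm has modulus at least 1, so $|\sum_sm_ss|\ge R^{-1}(NARP)^{-(n-1)}\ge(H_0A)^{-(n-1)}$. ∎

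*Proof of Lemma 5.2.* Put $Y=T/M$, so that $y=T\omega/M$ is uniform on $[0,Y]$.

First let $T\le M^{3/2}$. For each $s\in\Gamma$,

$$\Pr(\|sy\|\le1/M)\le\frac{2(sY+1)}{MsY}\le\frac2M+\frac2T\le4T^{-2/3}.$$

By Markov's inequality, $y$ is resonant with probability at most $5T^{-2/3}\le5T^{-4/7}$.

Now let $T>M^{3/2}$. Let $n\ge2$ be the least power of two with $M^{n-1}\ge Y$. We have $n\le N$, because $M^{N-1}\ge R^N\ge I$. Put $Z=Y^{1/(n-1)}\le M$.

If $n=2$, then $Z>M^{1/2}$ and $T=MZ\le Z^3$. If $n\ge4$, minimality gives $Y>M^{n/2-1}$, so $Z>M^{1/3}$ and $T=MZ^{n-1}\le Z^{n+2}$. In both cases,

$$M^{1/3}\le Z\le M,\qquad T\le Z^{3n/2}.\tag{7}$$

For large $I$ we have $H_0\le R^{r+3}=M^{0.001}\le Z^{0.003}$. The integer $A=\lfloor Z/H_0\rfloor$ therefore satisfies $Z^{0.99}\le A\le M/2$.

Let $V$ be a subset of a block from Lemma A.1. The product $\prod_{s\in V}D_A(sy)$ is a sum of $A^{|V|}$ exponentials, each with coefficient $A^{-|V|}$. Their frequencies are pairwise at least $(H_0A)^{-(n-1)}\ge1/Y$ apart. By the Montgomery–Vaughan inequality, the mean square of the product on $[0,Y]$ is at most $2A^{-|V|}$. Together with (3), this gives

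$$\Pr\big(\|sy\|\le1/M\text{ for all }s\in V\big)\le2(4/A)^{|V|}.$$

Call a block *bad* if at least $0.9n$ of its elements satisfy $\|sy\|\le1/M$. By a union bound over $V$, a given block is bad with probability at most $2^{n+1}(4/A)^{0.9n}$. If $y$ is resonant, at least half of the blocks are bad. Markov's inequality and (7) now give, for large $I$,

$$\Pr(y\text{ is resonant})\le2^{n+2}(4/A)^{0.9n}\le16^nZ^{-0.891n}\le Z^{-6n/7}\le T^{-4/7}.\qquad∎$$

## References

[T] The source thesis on sparse Cholesky factorization for 2-factor crossed random effects models, in particular Sections 3, 5.5, 6.4 and 7.4.

N. Alon, A. Lubotzky and A. Wigderson. Semi-direct product in groups and zig-zag product in graphs: connections and applications. *Proc. 42nd FOCS*, 2001.

A. S. Besicovitch. On the linear independence of fractional powers of integers. *J. London Math. Soc.* 15, 1940.

J. Bourgain and A. Yehudayoff. Expansion in $SL_2(\mathbb R)$ and monotone expanders. *Geom. Funct. Anal.* 23, 2013.

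A. Z. Broder. On the resemblance and containment of documents. *Proc. Compression and Complexity of Sequences*, 1997.

S. Jimbo and A. Maruoka. Expanders obtained from affine transformations. *Combinatorica* 7, 1987.

M. Klawe. Limitations on explicit constructions of expanding graphs. *SIAM J. Comput.* 13, 1984.

F. T. Leighton. *Introduction to Parallel Algorithms and Architectures*. Morgan Kaufmann, 1992.

A. Lubotzky and B. Weiss. Groups and expanders. In *Expanding Graphs*, DIMACS Series 10, 1993.

H. L. Montgomery and R. C. Vaughan. Hilbert's inequality. *J. London Math. Soc.* (2) 8, 1974.

A. Pandolfi, O. Papaspiliopoulos and G. Zanella. Conjugate gradient methods for high-dimensional GLMMs. arXiv:2411.04729, 2024.
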